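# Which Regularized Lagrangians Can Be Estimated from Off-Policy Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

DICE methods for off-policy evaluation optimize a regularized Lagrangian whose population solution is known in closed form. We determine which dual regularizers allow this solution to be estimated consistently. We consider discounted problems with a general state space, finitely many actions, a Markov behavior policy, and a correction ratio bounded by an unknown constant. The policy value, and the ratio in $L^1$, can always be estimated. With the usual quadratic regularizer, however, no behavior-agnostic method is consistent on all such problems for the optimal value of the Lagrangian, for the initial-state average of its primal solution, or for the ratio in $L^2$. This holds even with complete trajectories. For a differentiable convex regularizer $f$ that is finite and continuous at zero, the optimal value can be estimated from trajectories of an unknown behavior policy if and only if $\sum_t\gamma^t f'(2^{2^t})<\infty$. For the KL regularizer, this means $\gamma<1/2$. We also give exact criteria for single transitions, for bounded action ratios, and for a known behavior policy.

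## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data logged by another policy, which is often unknown. Distribution correction estimation (DICE) does so by learning the ratio $\zeta^*$ between the target's visitation distribution and the data distribution (Nachum et al., 2019a).

Yang et al. (2020) showed that DICE estimators are regularized Lagrangians of one linear program. Assuming that $\zeta^*$ is bounded, they computed the primal solution, dual solution and optimal value under different regularizations. Their experiments favor regularizing the dual variable, and they report that learned dual solutions tend to be more accurate than learned primal solutions.

Their formulas concern exact expectations. We ask how much of this population analysis can be turned into a guarantee about data under the same assumption. We request only *consistency*: convergence on each fixed problem, at any speed, by any algorithm. In ordinary density-ratio estimation, a bounded ratio suffices for every regularizer we consider, and the bound need not be known.

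In sequential problems the answer depends on how fast the regularizer $f$ grows, and we find the exact condition in four data models. The main case is behavior-agnostic evaluation from trajectories, where the condition is
$$\sum_{t\ge0}\gamma^t f'\big(2^{2^t}\big)<\infty .$$
The quadratic regularizer fails it at every discount factor. The KL regularizer satisfies it exactly when $\gamma<1/2$. When the condition fails, an estimator that never asymptotically underestimates the regularization term must diverge, along a subsequence, on some fixed problem with $\zeta^*\le1.01$. In contrast, the policy value can always be estimated through the dual variable. The quadratically regularized Lagrangian therefore has a gap between its dual and primal sides that no optimizer or architecture can remove.

## 2 Background

### 2.1 Policy Evaluation

Fix an uncountable standard Borel state space $S$, a finite action set $A$ with $|A|\ge2$, and a discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and may be random. Write $x=(s,a)$. Let $\mathbb P_\pi$ be the trajectory law of the known target policy $\pi$ from the initial distribution $\mu_0$, and let $\nu_t$ be the law of $x_t$. Then
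$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_t,\qquad \rho=\mathbb E_{d^\pi}[r].$$
We write $\mathcal P^\pi$ for the policy transition operator and $\mathcal P^\pi_*$ for its adjoint, so that $\nu_{t+1}=\mathcal P^\pi_*\nu_t$.

Data are logged from $\mu_0$ by a stationary Markov policy $b$. The data distribution $d^{\mathcal D}$ is the discounted visitation distribution of $b$, and $\mathbb E_{\mathcal D}$ denotes expectation under it.

**Assumption 1 (Boundedness).** The ratio $\zeta^*=\mathrm dd^\pi/\mathrm dd^{\mathcal D}$ exists and $C:=\|\zeta^*\|_\infty<\infty$.

This is Assumption 2 of Yang et al. Their other assumption holds automatically for $\gamma<1$. An *instance* is an MDP together with policies $\pi,b$ satisfying Assumption 1. The estimator is not told $C$.

### 2.2 The Dual-Regularized Lagrangian

Let $f:[0,\infty)\to\mathbb R$ be convex and continuous, and differentiable on $(0,\infty)$. For $\alpha_\zeta>0$ and $\alpha_R\in\{0,1\}$, consider
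$$L(\zeta,Q)=(1-\gamma)\mathbb E_{\nu_0}[Q]+\mathbb E_{\mathcal D}\big[\zeta\,(\alpha_Rr+\gamma\mathcal P^\pi Q-Q)\big]-\alpha_\zeta\mathbb E_{\mathcal D}[f(\zeta)].$$
Up to redundant constraints, this is the objective of DualDICE, AlgaeDICE and BestDICE. Its dual solution is $\zeta^*$ and its primal solution is
$$Q^*=\alpha_RQ^\pi-\alpha_\zeta(\mathcal I-\gamma\mathcal P^\pi)^{-1}f'(\zeta^*)$$
(Nachum et al., 2019b; Yang et al., 2020, Appendix B). We study three targets. The last expression in each of the first two serves as its definition.

- **Optimal value:** $L^*=\alpha_R\rho-\alpha_\zeta\mathbb E_{\mathcal D}[f(\zeta^*)]$.
- **Primal estimate:** $\rho_Q^*=(1-\gamma)\mathbb E_{\nu_0}[Q^*]=\alpha_R\rho-\alpha_\zeta\mathbb E_{\mathcal D}[\zeta^*f'(\zeta^*)]$.
- **Dual solution in $f$-mean:** the function $\zeta^*$, where an estimate $\hat\zeta\ge0$ has error $\mathbb E_{\mathcal D}\big[|\hat\zeta-\zeta^*|+|f(\hat\zeta)-f(\zeta^*)|\big]$.

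For $f(z)=z^p$ with $p>1$, convergence in $f$-mean is convergence in $L^p(d^{\mathcal D})$.

Throughout, $g(z)$ denotes either $f(z)$ or $zf'(z)$. Convexity gives $f(z)-f(0)\le zf'(z)\le f(2z)-f(z)$, so $zf'(z)$ extends continuously to zero. Also $f(z)\ge f(z/2)+\frac z2f'(z/2)$, and $f$ has an affine lower bound. Hence, for a constant $K_f$,
$$\tfrac z2\,f'(z/2)_+-K_f(1+z)\ \le\ g(z)\ \le\ z\,f'(z)_++K_f. \tag{1}$$

### 2.3 Data Models

We consider four settings.

- **(I)** We observe $N$ independent tuples $(s_0,s,a,r,s')$, with $s_0\sim\mu_0$ and $(s,a)\sim d^{\mathcal D}$, as in Yang et al. The policy $b$ may be known or unknown.
- **(II)** We observe $N$ independent infinite trajectories of $b$, and $b$ is unknown.
- **(III)** As in (II), restricted to instances with $\pi\le\Lambda b$ for some unknown finite $\Lambda$.
- **(IV)** As in (II), with $b$ known.

Stopping trajectories at independent geometric times produces data of type (I). A target is *estimable* in a setting if one estimator has error tending to zero in probability on every instance of that setting.

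## 3 Estimability of the Regularized Lagrangian

### 3.1 Consistent Dual Estimation

We begin with an elementary baseline. Its proof also sets up the later upper bounds.

**Theorem 1.** *In each of settings (I)–(IV), $\rho$ is estimable and $\zeta^*$ is estimable in $L^1(d^{\mathcal D})$. If $\sup f'<\infty$, all three targets are estimable.*

Call a sequence of vectors $\theta_k$ *observable* if $\theta_k=\Phi_k(\mathbb E\psi_k)$. Here $\psi_k$ is a statistic of one observation with values in a fixed finite-dimensional cube, and $\Phi_k$ is a fixed continuous map on that cube.

**Lemma 1.** *For an observable sequence, there are deterministic $k_N\to\infty$ and estimates $\hat\theta_N$ such that $\|\hat\theta_N-\theta_{k_N}\|_\infty\to0$ in probability on every instance.*

*Proof.* Apply $\Phi_k$ to the sample mean of $\psi_k$. By uniform continuity and Chebyshev's inequality, there is an instance-independent $N_k$ such that, for $N\ge N_k$, the error exceeds $1/k$ with probability at most $1/k$. Take $N_k$ increasing and let $k_N=k$ for $N_k\le N<N_{k+1}$. ∎

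Fix refining finite partitions of $S$ that generate its Borel sets. At level $k$, a *cell* $B$ is a partition element times a single action. Let $n_k$ be the number of cells, put $\eta_k=1/(k\,n_k^{k+1})$, and define
$$\Pi_k\nu=\sum_B\frac{\nu(B)}{d^{\mathcal D}(B)+\eta_k}\;d^{\mathcal D}|_B .$$
This operator is positive and does not increase the total variation norm $\|\cdot\|$. If $\nu$ has a bounded density $h$ with respect to $d^{\mathcal D}$, martingale convergence gives
$$\|\Pi_k\nu-\nu\|\le\mathbb E_{\mathcal D}\big|\mathbb E_{\mathcal D}[h\mid\text{cell}]-h\big|+\|h\|_\infty n_k\eta_k\to0. \tag{2}$$
By Assumption 1, this applies to $d^\pi$ and to every $\nu_t$.

**Lemma 2.** *Let $\nu_t^k$, $t\le k$, be sub-probability measures with observable cell masses, and suppose $\|\nu_t^k-\nu_t\|\to0$ for each $t$. Define $\zeta_k$ by*
$$\zeta_k\,d^{\mathcal D}=\Pi_k\Big[(1-\gamma)\sum_{t\le k}\gamma^t\nu_t^k\Big].$$
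*Then $\rho$ is estimable and $\zeta^*$ is estimable in $L^1$. If the functions $\zeta_kf'(\zeta_k)_+$ are uniformly integrable on each instance, all three targets are estimable.*

*Proof.* The bracket converges to $d^\pi$ in total variation, so (2) gives $\zeta_k\to\zeta^*$ in $L^1$. Hence $\mathbb E_{\mathcal D}[\zeta_kr]\to\rho$. Under the additional hypothesis, (1) makes $g(\zeta_k)$ uniformly integrable, so $g(\zeta_k)\to g(\zeta^*)$ in $L^1$ by Vitali's theorem. The cell values of $\zeta_k$ and $f(\zeta_k)$ are observable, as are $\mathbb E_{\mathcal D}[\zeta_kr]$ and $\mathbb E_{\mathcal D}[g(\zeta_k)]$. Apply Lemma 1. ∎

*Proof of Theorem 1.* Take $\nu_0^k=\nu_0$ and $\nu_{t+1}^k=\mathcal P_*^\pi\Pi_k\nu_t^k$. The cell masses are observable because, with $a'\sim\pi(s')$,
$$\nu^k_{t+1}(B')=\sum_B\nu_t^k(B)\,\frac{\Pr_{\mathcal D}(x\in B,\ x'\in B')}{d^{\mathcal D}(B)+\eta_k}.$$
Moreover $\|\nu_{t+1}^k-\nu_{t+1}\|\le\|\nu_t^k-\nu_t\|+\|\Pi_k\nu_t-\nu_t\|$, which tends to zero by induction. So Lemma 2 applies. If $\sup f'<\infty$, the required uniform integrability follows from the $L^1$ convergence of $\zeta_k$. ∎

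### 3.2 Regularizers and Estimability

The following theorem says exactly how far Theorem 1 extends.

**Theorem 2 (Estimability profile).** *Let $\gamma\in(0,1)$, let $f$ be as in Section 2.2, and consider instances satisfying Assumption 1. Each of the three targets is estimable if and only if the condition in the table holds.*

| Setting | Condition on $f$ | $(\sqrt z-1)^2$ | $z\log z$ | $z^p,\ p>1$ |
|---|---|---|---|---|
| (I) Transitions, $b$ known or unknown | $\sup f'<\infty$ | Yes | No | No |
| (II) Trajectories, $b$ unknown | $\sum_t\gamma^tf'(2^{2^t})<\infty$ | Yes | **Iff $\gamma<1/2$** | No |
| (III) As (II), with $\pi/b$ bounded | $f'(z)\le z^{o(1)}$ | Yes | Yes | No |
| (IV) Trajectories, $b$ known | None | Yes | Yes | Yes |

Here $f'(z)\le z^{o(1)}$ means that, for every $c>0$, $f'(z)\le z^c$ for all large $z$. The proof is in the Appendix. Necessity rests on a stronger statement, proved in Section 4.

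**Theorem 3 (Divergence on nearly on-policy data).** *Fix one of settings (I)–(III) in which the condition of Theorem 2 fails, and let $\delta>0$. There are instances $(M_m)_{m\in\mathbb N^{\mathbb N}}$ of that setting, all with $\|\zeta^*\|_\infty\le1+\delta$, with the following property. Suppose an estimator satisfies*
$$\Pr\big(\hat\Theta_N>\mathbb E_{\mathcal D}[g(\zeta^*)]-1\big)\to1$$
*on every instance of the setting whose rewards are independent fair coins. Then, for every $m$ in a dense $G_\delta$ subset of $\mathbb N^{\mathbb N}$,*
$$\limsup_{N\to\infty}\ \Pr\nolimits_{M_m}\big(\hat\Theta_N>y\big)=1\qquad\text{for all }y\in\mathbb R .$$
*In setting (I), this holds even if both $b$ and $d^{\mathcal D}$ are given to the estimator.*

**Remark (Origin of the double exponential).** Suppose the target reaches a region with small probability $p$, while the behavior policy visits it often by another route. Assumption 1 then lets $b$ play the target's action there with probability of order $p$. The few logged uses of that action may all come from an atypical $p$-fraction of the region. The data then suggest that the target nearly always continues to a successor region, which it actually reaches with probability of order $p^2$. This squaring can repeat at every step, whereas discounting costs only $\gamma^t$. Appendix A.2 constructs an estimator whose errors grow no faster than this.

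### 3.3 Consequences for Existing Estimators

The following statements hold in settings (I)–(III).

- **Quadratic DualDICE and BestDICE.** No training procedure is consistent on all instances for $\rho_Q^*$, or for $\zeta^*$ in $L^2$. In the hard instances, $\rho_Q^*/(1-\gamma)$ is the value of $Q^*$ at a single state-action pair with probability close to $1-\gamma$ under $d^{\mathcal D}$.
- **AlgaeDICE.** Its policy objective is $L^*$. With any power regularizer $z^p$, $p>1$, this objective is not estimable, even for one fixed policy.
- **Doubly robust inference.** With fair-coin rewards, $Q^\pi$ is constant and the asymptotic variance of Kallus and Uehara (2022), for the normalized value, equals $\mathbb E_{\mathcal D}[\zeta^{*2}]/4$. By Theorem 3, it is not estimable.
- **A third redundant constraint.** Yang et al. impose positivity and normalization. If a bound $\bar C\ge C$ is known, one can also impose $\zeta\le\bar C$. Replacing $\zeta_k$ by $\min(\zeta_k,\bar C)$ in Theorem 1 then makes all targets estimable for every $f$.
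- **The bound cannot be learned.** Since $\mathbb E_{\mathcal D}[\zeta^{*2}]\le C$, Theorem 3 applies to any statistic $\hat C_N$ with $\Pr(\hat C_N\ge C)\to1$ on every instance. It must diverge along a subsequence on some instance with $C\le1+\delta$.

These obstructions are sequential. At $\gamma=0$, the construction of Theorem 1 gives $\zeta_k\le C$ automatically, so every $f$ is allowed.

## 4 Hard Instances

All our instances share the following features. Only actions $0$ and $1$ are played, the target always plays $1$, and rewards are independent fair coins. The process starts at a root, where $b$ plays $0$ with probability $\varepsilon$. We choose $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)^{-2}\le1+\delta$. There is an absorbing sink, where $b$ plays $1$. Each construction embeds in $S$ by the Borel isomorphism theorem.

The other states include pairs $(i,u)$ with $i\in\mathbb N=\{1,2,\dots\}$ and $u\in[0,1)$. Given $p_i\in(0,1)$ and a sequence of frequencies $m\in\mathbb N^{\mathbb N}$, such a state has the *bit*
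$$\xi(i,u)=\mathbf 1\{m_iu\bmod1<p_i\}.$$
For uniform $u$, the bit is Bernoulli$(p_i)$. It is a function of the observed state, so the instances are fully observed MDPs. An unknown high frequency nevertheless makes the bits resemble independent noise.

**Lemma 3.** *Let $u_1,\dots,u_D$ be independent and uniform on $[0,1)$. Let $\omega$ be independent of them and uniform on $\{1,\dots,\Omega\}$, and fix $q_1,\dots,q_D\in(0,1)$. As $\Omega\to\infty$, the law of $(u_j,\mathbf 1\{\omega u_j\bmod1<q_j\})_{j\le D}$ converges in total variation to the law in which the bits are independent Bernoulli$(q_j)$ variables, independent of the $u_j$.*

*Proof.* Almost surely, $1,u_1,\dots,u_D$ are linearly independent over $\mathbb Q$. For such a vector, the sequence $(\omega u_1,\dots,\omega u_D)\bmod1$ is equidistributed in $[0,1)^D$ (Weyl, 1916). So the conditional probability of each of the $2^D$ bit patterns converges to its product value. Apply dominated convergence. ∎

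For each finite $J\subset\mathbb N$, we will define an *averaged instance* $M_m^J$ and verify three properties.

- **(P1)** $M_m$ is an instance of the setting with $\zeta^*\le(1-\varepsilon)^{-2}$. For each $N$, its data law is continuous in $m$, from the product topology to total variation.
- **(P2)** $M_m^J$ is an instance of the setting. For each $N$, its data law is a total variation limit of mixtures of data laws of instances $M_{m'}$ with $m'=m$ outside $J$.
- **(P3)** For all $m$ and $\ell$, the quantity $\mathbb E_{d^\pi}[f'(\zeta^*/2)_+]$, computed in $M_m^J$, is unbounded over finite $J\subset\{\ell,\ell+1,\dots\}$.

*Proof of Theorem 3 from (P1)–(P3).* Define
$$G_n=\big\{m:\ \Pr\nolimits_{M_m}(\hat\Theta_N>n)>1-1/n\ \text{ for some }N\ge n\big\}.$$
This set is open by (P1).

To show that it is dense, fix $m$ and $\ell$. By (P3) and (1), some $M_m^J$ with $J\subset\{\ell,\ell+1,\dots\}$ has $\mathbb E_{\mathcal D}[g(\zeta^*)]>n+1$. The hypothesis on the estimator gives an $N\ge n$ with $\Pr_{M_m^J}(\hat\Theta_N>n)>1-1/n$. By (P2), the same strict inequality holds for some $M_{m'}$ with $m'_i=m_i$ for all $i<\ell$. Thus $G_n$ is dense.

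The space $\mathbb N^{\mathbb N}$ is completely metrizable, so $\bigcap_nG_n$ is a dense $G_\delta$ by Baire's theorem. Each of its members has the asserted property. ∎

### 4.1 Gates for Single Transitions

Assume $\sup f'=\infty$. Choose $\tau_i\in(0,1)$ with $f'(1/(2\tau_i))\ge4^i$, and set $p_i=\varepsilon$. The instance $M_m$ is as follows.

- The root leads to gate $i$ with probability $2^{-i}$. The coordinate $u$ is uniform on $\{\xi=1\}$ after action $0$, and uniform on $\{\xi=0\}$ after action $1$.
- At a gate state $(i,u)$, the behavior policy plays $1$. The next state is trap $i$ if $\xi=1$, and the sink otherwise.
- Trap $i$ is a single state leading to the sink. There $b$ plays $1$ with probability $\tau_i$.

In $M_m^J$, each gate $i\in J$ is changed in two ways. Its coordinate is uniform on $[0,1)$ after either root action, and it leads to trap $i$ with probability $\varepsilon$ regardless of $u$. All these instances have the same $b$ and the same $d^{\mathcal D}$, so revealing them does not affect the preceding proof.

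**(P1).** In $M_m$ the target never visits a trap. The ratio is at most $1/(1-\varepsilon)$ at the root and at the gates. At the sink, $d^\pi\le\gamma^2$ and $d^{\mathcal D}\ge(1-\varepsilon)\gamma^2$. Sequences that agree in their first $n$ entries give data laws within total variation distance $N2^{-n}$.

**(P2).** In $M^J_m$, the ratio is $1/\tau_i$ at (trap $i$, action $1$) for $i\in J$, and at most $1/(1-\varepsilon)$ elsewhere. It is therefore bounded.

An observation from $M_m$ can be generated as follows. Draw a gate index, a uniform $u$, and a geometric time. Let the root action be $1-\xi$, enter the trap exactly when $\xi=1$, and report only the transition at the chosen time. Now replace the bits at gates in $J$ by independent Bernoulli$(\varepsilon)$ variables. The reported transition then has its law under $M_m^J$, because no single transition shows both the root action and the gate's successor. Give the indices in $J$ a common random frequency and apply Lemma 3.

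**(P3).** For $J=\{n\}$, trap $n$ has target mass $(1-\gamma)\gamma^2\varepsilon2^{-n}$. It contributes at least $(1-\gamma)\gamma^2\varepsilon2^n$ to $\mathbb E_{d^\pi}[f'(\zeta^*/2)_+]$.

### 4.2 A Ladder for Trajectories

Trajectories would expose the dependence between the root action and the trap, so settings (II) and (III) need a different construction. Take $p_i\in(0,1/2]$, $\kappa_i\in(0,1]$, a probability vector $(\sigma_i)$, and $q\in(0,\varepsilon]$ such that
$$q\prod_{j<i}p_j\ \le\ \varepsilon\,\sigma_i\,\kappa_i\,p_i\qquad\text{for all }i\ge1. \tag{3}$$
Stage $i$ consists of the states $(i,u)$. On entering a stage, $u$ is drawn afresh from the uniform distribution.

- At the root, action $1$ leads to stage $1$ with probability $q$, and to the sink otherwise. Action $0$ leads to stage $i$ with probability $\sigma_i$.
- At $(i,u)$, the behavior policy plays $1$ with probability $1$ if $\xi=1$, and with probability $\kappa_ip_i$ if $\xi=0$.
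- The process advances to stage $i+1$ if both the action and the bit equal $1$. Otherwise it moves to the sink.

In $M_m^J$, the stages $i\in J$ ignore $u$. There the behavior policy plays $1$ with probability
$$\bar b_i=p_i+(1-p_i)\kappa_ip_i\in[p_i,2p_i].$$
Action $1$ advances with probability $p_i/\bar b_i\ge1/(1+\kappa_i)$, and all other outcomes lead to the sink.

**(P1).** At $((i,u),1)$, the density of $d^\pi$ in $u$ is $(1-\gamma)\gamma^iq\prod_{j<i}p_j$. Counting only direct entries from the root, the density of $d^{\mathcal D}$ is at least $(1-\gamma)\gamma\varepsilon\sigma_i\kappa_ip_i$. By (3), the ratio is at most $1$ on the ladder. It is at most $1/(1-\varepsilon)$ at the root. At the sink, $d^\pi\le\gamma$ and $d^{\mathcal D}\ge\gamma(1-\varepsilon)(1-q)\ge\gamma(1-\varepsilon)^2$.

Under $b$, the process advances from stage $i$ with probability $p_i\le1/2$. The highest stage visited is therefore almost surely finite, and its law does not depend on $m$. Two instances whose first $n$ frequencies agree can be coupled unless a trajectory visits a stage above $n$. This proves continuity.

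**(P2).** The lower bounds on $d^{\mathcal D}$ remain valid in $M_m^J$. Target densities on the ladder increase by at most the finite factor $\prod_{i\in J}p_i^{-1}$. So Assumption 1 holds. The additional requirement of setting (III) is checked below.

Each trajectory visits each stage at most once. Draw in advance the $N|J|$ coordinates that the trajectories might use at stages in $J$. The frequencies in $J$ affect the data only through the corresponding bits. If these bits are replaced by independent Bernoulli$(p_i)$ variables, then at stage $i\in J$, independently of $u$ and of the past:

- action $1$ followed by advancing has probability $p_i$;
- action $1$ followed by the sink has probability $(1-p_i)\kappa_ip_i$.

This is exactly the trajectory law of $M_m^J$. Apply Lemma 3 with a common random frequency on $J$.

For (P3), take $J=\{\ell,\dots,n\}$, and let $E_i$ be the set of pairs at stage $i$ with action $1$. For $i\in J$, the ratio is constant on $E_i$ and equals $d^\pi(E_i)/d^{\mathcal D}(E_i)$. Below, $c_\ell>0$ does not depend on $i$ or $n$.

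**(P3) in setting (II).** Assume $\sum_t\gamma^tf'(2^{2^t})=\infty$. Take
$$p_i=\tfrac14\,2^{-2^i},\qquad\kappa_i=\sigma_i=2^{-i},\qquad q=\varepsilon/64 .$$
Then $\prod_{j<i}p_j=4^{3-i}p_i$, so (3) holds with equality.

Since $\prod_i(1+\kappa_i)^{-1}\ge e^{-1}$, we have $d^\pi(E_i)\ge c_\ell\gamma^i$ for $i\in J$. Also $d^{\mathcal D}(E_i)\le\bar b_i\le2^{-2^i}$. Hence there is an $i_0\ge\ell$, independent of $n$, such that on $E_i$ with $i_0\le i\le n$,
$$\zeta^*/2\ \ge\ \tfrac12c_\ell\gamma^i2^{2^i}\ \ge\ 2^{2^{i-1}}.$$
Therefore, as $n\to\infty$,
$$\mathbb E_{d^\pi}[f'(\zeta^*/2)_+]\ \ge\ c_\ell\sum_{i=i_0}^n\gamma^if'\big(2^{2^{i-1}}\big)_+\ \to\ \infty .$$

**(P3) in setting (III).** Assume that, for some $c\in(0,1]$, $f'(z)>z^c$ for arbitrarily large $z$. Choose $p>0$ with $p^{c/2}<\gamma/2$, and take
$$p_i=p,\qquad\kappa_i=1,\qquad\sigma_i=(1-p)p^{i-1},\qquad q=\varepsilon p(1-p).$$
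Again (3) holds with equality. Every $M_m$ and $M_m^J$ has $b(1\mid s)\ge p$ at all states, so it belongs to setting (III).

The target passes each averaged stage with probability at least $1/2$, so $d^\pi(E_n)\ge c_\ell(\gamma/2)^n$. The behavior policy enters stage $j$ directly from the root with probability at most $p^{j-1}$, and then advances with probability $p$ per step. So $d^{\mathcal D}(E_n)\le np^{n-1}$. Since $\sqrt p<\gamma/2$, we get $\zeta^*/2\ge p^{-n/2}$ on $E_n$ for all large $n$.

By monotonicity of $f'$, we have $f'(p^{-n/2})\ge p^{-c(n-1)/2}$ for infinitely many $n$. Along these $n$, the contribution of $E_n$ is at least $c_\ell(\gamma/2)^np^{-c(n-1)/2}$, which tends to infinity. This completes the proof of Theorem 3. ∎

## 5 Related Work

Guarantees for learning $\zeta^*$ are available for DualDICE (Nachum et al., 2019a), for minimax estimators under completeness (Uehara et al., 2021), and for regularized Lagrangians under realizability (Huang and Jiang, 2022). Recently, van der Laan and Kallus (2026) obtained KL guarantees from ratio realizability, without completeness. These analyses work with suitably bounded function classes. Theorem 2 limits what can be achieved by letting such classes and their bounds grow, even adaptively. Doubly robust theory commonly takes $L^2$ convergence of the estimated ratio as a hypothesis (Kallus and Uehara, 2022; Mehrabi and Wager, 2024). In settings (I)–(III), boundedness of the true ratio cannot secure that hypothesis for any estimator.

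The closest lower bounds in reinforcement learning are those of Foster et al. (2022) and Jia et al. (2024). The latter show that state aggregation can inflate the concentrability coefficient exponentially in the horizon, and our averaged instances exploit the same kind of inflation. Those results bound worst-case sample complexity for policy learning or evaluation, so they leave room for consistency on each fixed instance. Kausik et al. (2022) prove inconsistency under unobserved confounding, where the target is not identified. Our targets are identified by the data law. To our knowledge, neither the pointwise impossibility results nor the criteria of Theorem 2 have appeared before.

Several tools are borrowed. Using rapid variation in a propensity score to imitate confounding is due to Robins and Ritov (1997), who ruled out *uniform* consistency in a one-step problem. Topological obstructions to consistency go back to Le Cam and Schwartz (1960), and Adams and Nobel (1998) rule out universal consistency for density estimation from ergodic processes. The estimator in Appendix A.2 is a discretized, history-dependent version of the g-formula of Robins (1986). What we add to these tools are the ladder construction and the tail bound that matches it.

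## 6 Conclusion

When the correction ratio is bounded by an unknown constant, the dual estimate of the policy value can always be made consistent. The optimal value, the primal estimate, and the dual solution in $f$-mean are estimable exactly under the growth conditions of Theorem 2. The quadratic regularizer fails these conditions in all three behavior-agnostic settings.

Our results are asymptotic. The lower bounds use a continuous state space, and the upper bounds give no rates or computational guarantees. They also identify a simple remedy: a known upper bound on $\zeta$, although redundant in the linear program, restores estimability for every regularizer considered here.

# Appendix

## A Proof of Theorem 2

Sufficiency in setting (I) is Theorem 1. We prove sufficiency in the other settings through Lemma 2, and then prove necessity.

Write $b_{0:t}=\prod_{i\le t}b(a_i\mid s_i)$ and $\pi_{0:t}=\prod_{i\le t}\pi(a_i\mid s_i)$, with empty products equal to $1$. On paths up to time $t$,
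$$b_{0:t}\,\mathrm d\mathbb P_\pi=\pi_{0:t}\,\mathrm d\mathbb P_b\le\mathrm d\mathbb P_b. \tag{4}$$
The same holds with $s_{t+1}$ appended to the path. Since $\nu_t\ll d^{\mathcal D}$ for all $t$, we have $b_{0:t}>0$ almost surely under $\mathbb P_\pi$.

### A.1 Known Behavior Policy

Take $\nu_t^k=\mathbb E_\pi[\min(1,k\,b_{0:t});\,x_t\in\cdot\,]$. By (4), this equals $\mathbb E_b[\pi_{0:t}\min(1/b_{0:t},k);\,x_t\in\cdot\,]$, so its cell masses are observable in setting (IV). These measures increase to $\nu_t$. Hence $\zeta_k\le C$, and Lemma 2 applies for every $f$.

### A.2 Unknown Behavior Policy

**Construction.** At level $k$, let $h_t$ be the sequence of cells containing $x_0,\dots,x_t$. For $t\le k$, define
$$U_t(h)=\mathbb E_\pi[b_{0:t-1};\,h_t=h],\qquad V_t(h)=\mathbb E_\pi[b_{0:t};\,h_t=h].$$
Both are observable without knowing $b$. Indeed, if $h=(h^-,\Gamma\times\{a\})$, then (4) gives
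$$V_t(h)=\mathbb E_b[\pi_{0:t};\,h_t=h],\qquad U_t(h)=\mathbb E_b[\pi_{0:t-1}\,\pi(a\mid s_t);\ h_{t-1}=h^-,\ s_t\in\Gamma].$$
Set
$$Y_t=\frac{U_t}{V_t+\eta_k},\qquad W_t=\prod_{i\le t}Y_i(h_i),\qquad\nu_t^k=\mathbb E_\pi[W_t\,b_{0:t};\,x_t\in\cdot\,],$$
with $W_{-1}=V_{-1}=1$. The mass $\nu_t^k(B)$ is the sum of $W_tV_t$ over histories ending in $B$, so it is observable.

Summing over the extensions of a fixed $h_{t-1}$ gives
$$\sum U_t=V_{t-1},\qquad\sum W_tV_t\le W_{t-1}\sum U_t=W_{t-1}V_{t-1}. \tag{5}$$
In particular, $\nu_t^k$ has mass at most $1$.

**Convergence.** Under $\mathbb P_\pi$,
$$Y_t=\frac{\mathbb E_\pi[b_{0:t-1}\mid h_t]}{\mathbb E_\pi[b_{0:t}\mid h_t]+\eta_k/\mathbb P_\pi(h_t)}.$$
As $k\to\infty$, the conditional expectations converge almost surely to $b_{0:t-1}$ and $b_{0:t}$. The last term in the denominator has mean at most $\eta_kn_k^{t+1}\le1/k$. Hence $Y_t\to1/b(a_t\mid s_t)$ and $W_tb_{0:t}\to1$ in probability. The latter variable is nonnegative with mean at most $1$, so
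$$\|\nu_t^k-\nu_t\|\le\mathbb E_\pi|W_tb_{0:t}-1|\le2\,\mathbb E_\pi(1-W_tb_{0:t})_+\to0.$$
It remains to prove uniform integrability.

**Reduction to a tail bound.** Let
$$F_t(w)=\sum_{h:\,W_t(h)>w}W_t(h)V_t(h)\le1.$$
By (4), the part of $\nu_t^k$ coming from $\{W_t\le w\}$ is at most $w\,\mathbb P_b(x_t\in\cdot)$. The discounted sum of these parts is at most $w\,d^{\mathcal D}$, and $\Pi_k$ preserves this bound. Therefore
$$\mathbb E_{\mathcal D}(\zeta_k-w)_+\le(1-\gamma)\sum_{t\le k}\gamma^tF_t(w). \tag{6}$$

Suppose there are $z_j\uparrow\infty$ and $K<\infty$, independent of $k$, such that
$$\mathbb E_{\mathcal D}(\zeta_k-z_j)_+\le K\gamma^j\quad\text{for all }j,k,\qquad\sum_j\gamma^jf'(2z_j)_+<\infty. \tag{7}$$
Since $z\le2(z-z_j)_+$ for $z>2z_j$, splitting into the ranges $(2z_j,2z_{j+1}]$ gives
$$\sup_k\mathbb E_{\mathcal D}\big[\zeta_kf'(\zeta_k)_+;\ \zeta_k>2z_n\big]\le2K\sum_{j\ge n}\gamma^jf'(2z_{j+1})_+\xrightarrow[n\to\infty]{}0.$$
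Thus (7) suffices. The numbers $K$ and $z_j$ may depend on the instance, because the estimator does not use them.

Both remaining cases use the following inequality. If $Y_t(h)>y$, then $V_t(h)<U_t(h)/y$. By Markov's inequality, at least half of $U_t(h)$ then comes from paths with $b(a_t\mid s_t)\le2/y$:
$$Y_t(h)>y\quad\Longrightarrow\quad U_t(h)\le2\,\mathbb E_\pi\big[b_{0:t-1};\ h_t=h,\ b(a_t\mid s_t)\le2/y\big]. \tag{8}$$

**Setting (II).** Under $d^{\mathcal D}$, actions are drawn from $b$. Hence the set $\{b(a\mid s)\le2/y\}$ has $d^{\mathcal D}$-mass at most $2|A|/y$. Assumption 1 gives $\nu_t\le C\,d^{\mathcal D}/((1-\gamma)\gamma^t)$. Summing (8) over histories yields
$$\sum_{h:\,Y_t(h)>y}U_t(h)\le\frac{K_0\gamma^{-t}}y,\qquad K_0=\frac{4C|A|}{1-\gamma}.$$
Split the sum defining $F_t(w)$ according to whether $W_{t-1}>v$. By (5), the terms with $W_{t-1}>v$ total at most $F_{t-1}(v)$. The other terms satisfy $Y_t>w/v$ and $W_tV_t\le vU_t$. So
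$$F_t(w)\le F_{t-1}(v)+K_0\gamma^{-t}\,\frac{v^2}w,\qquad F_{-1}(1)=0. \tag{9}$$

For $\lambda\ge1$, define $w_{-1}=1$ and $w_t=\lambda(2/\gamma)^tw_{t-1}^2$. Iterating (9) gives $F_t(w_t)\le\sum_{i\le t}K_02^{-i}/\lambda\le2K_0/\lambda$. Moreover,
$$\log w_t=\sum_{i\le t}2^{t-i}\big(\log\lambda+i\log(2/\gamma)\big)\le2^{t+1}\log(2\lambda/\gamma).$$
Taking $\lambda=\frac\gamma2w^{2^{-t-1}}$, we obtain
$$F_t(w)\le\frac{4K_0}\gamma\,w^{-2^{-t-1}}. \tag{10}$$
If this $\lambda$ is less than $1$, the right side of (10) exceeds $1$, so the bound still holds.

Now let $z_j=2^{2^j}$. In (6), use (10) for $t<j$ and $F_t\le1$ for $t\ge j$. This gives
$$\mathbb E_{\mathcal D}(\zeta_k-z_j)_+\le\gamma^j\Big(1+\frac{4K_0}\gamma\sum_{i\ge1}\gamma^{-i}2^{-2^{i-1}}\Big),$$
and the series in parentheses converges. Since $2z_j\le z_{j+1}$, the condition in row (II) supplies the second part of (7).

**Setting (III).** Given $s_t$, the target plays an action with $b(a\mid s_t)\le2/y$ with probability at most $2|A|\Lambda/y$. Summing (8) over the extensions of a fixed $h_{t-1}$ and using (5) gives
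$$\sum_{Y_t>y}U_t\le V_{t-1}\min\{1,\,4|A|\Lambda/y\}.$$
Put $y=v^2$ and integrate over $v>0$. This gives $\sum U_tY_t^{1/2}\le K_1V_{t-1}$, where $K_1=4\sqrt{|A|\Lambda}$. Since $Y_tV_t\le U_t$, induction on $t$ yields
$$\sum_hW_t^{3/2}V_t\le K_1^{t+1},\qquad\text{so}\qquad F_t(w)\le K_1^{t+1}w^{-1/2}.$$
Let $z_j=(K_1/\gamma)^{2j}$. Then $F_t(z_j)\le\gamma^j$ for $t<j$, and (6) gives $\mathbb E_{\mathcal D}(\zeta_k-z_j)_+\le2\gamma^j$. Because $z_j$ grows geometrically, the condition $f'(z)\le z^{o(1)}$ supplies the second part of (7).

### A.3 Necessity

Suppose the condition fails in one of settings (I)–(III). By Theorem 3, $\mathbb E_{\mathcal D}[g(\zeta^*)]$ is not estimable for either choice of $g$. Since $\rho$ is estimable by Theorem 1, neither $L^*$ nor $\rho_Q^*$ is estimable.

Finally, suppose that some $\hat\zeta$ were consistent in $f$-mean. Fit it on half of the data, and clip it at a level $\tau_N\to\infty$ chosen so that $\max_{[0,\tau_N]}|f|=O(N^{1/4})$. The failure of the condition implies $\sup f'=\infty$. So on each instance, for large $N$, the function $f$ is increasing beyond $\tau_N$ and $f(\tau_N)\ge\max_{[0,C]}f$. Clipping then does not increase $|f(\hat\zeta)-f(\zeta^*)|$.

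Average $f(\min(\hat\zeta,\tau_N))$ over independent draws from $d^{\mathcal D}$, obtained from the other half of the data. By Chebyshev's inequality, this average is consistent for $\mathbb E_{\mathcal D}[f(\zeta^*)]$, a contradiction. ∎
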